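# On the uncapacitated plant location problem: short proofs of two facet theorems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cho, Padberg and Rao characterized the non-trivial facets with 0-1 coefficients of the plant location polytope in its set-packing form. We give a direct proof of their theorem that uses no lifting, no replication of plants and no determinants. We also give a short proof of their description of all non-trivial facets for three destinations.

## 1. Introduction

In [2], Cho, Johnson, Padberg and Rao studied the uncapacitated plant location problem (PLP) as a node-packing problem. The main theorem of the sequel, by Cho, Padberg and Rao [3, theorem 3.4], states that the non-trivial facets with 0-1 coefficients correspond to the maximal pd-adjacency matrices. Particular families of facets had been found by Cornuéjols and Thizy [5], and more recent ones are given by Galli, Letchford and Miller [6].

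The proof in [3], which is the only one known to us, proceeds as follows. Eight properties of maximal matrices are derived. Repeated rows are deleted, and Chvátal's theorem on critical edges [4] is applied to the remaining graph. The resulting facet is lifted to the full space. Finally, the deleted rows are restored by a replicating theorem, which rests on a lifting theorem for set packing proved by a determinant computation.

In section 3 we obtain the theorem by comparing pairs of solutions of the original problem. The covers that we use appear in [3, lemma 3.1, parts 2 and 3], and comparing solutions that differ by one exchange is the idea behind Chvátal's theorem (see also Balas and Zemel [1]). The saving has two sources. Two equal rows can be compared through a third row, which makes the replicating theorem and the lifting theorem behind it unnecessary. The same covers also show that all remaining coefficients vanish, so nothing has to be lifted.

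In section 4 we treat the other characterization in [3], that of all non-trivial facets for 3 destinations. Its original proof combines a case analysis of the coefficients with an inductive lifting. We read the coefficients off the vertices of one four-dimensional polyhedron. For the different case of 3 plants, with every destination served, a short proof was recently given by Lee [7, theorem 15].

Section 2 contains notation and one lemma. That lemma and lemma 3.1 are known from [2], and we prove both. The only results we assume are two textbook facts about polytopes.

## 2. Non-trivial facets of (PLP)

Let $P$ be a set of $p\ge1$ plants and $D$ a set of $d\ge1$ destinations. A *solution* is a 0-1 vector $(x,y)$ satisfying

$$\sum_{i\in P}x_{ij}\le 1\qquad (j\in D),\tag{2.1}$$

$$x_{ij}+y_i\le 1\qquad (i\in P,\ j\in D),\tag{2.2}$$

$$x_{ij}\ge0,\quad y_i\ge 0\qquad (i\in P,\ j\in D).\tag{2.3}$$

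Plant $i$ is *open* if $y_i=0$ and *closed* if $y_i=1$. Destination $j$ is *assigned* to $i$ if $x_{ij}=1$. The convex hull $L_I^{pd}$ of the solutions contains the origin and the unit vectors, so it is full-dimensional. A *root* of a valid inequality is a solution satisfying it with equality. We use the following facts about full-dimensional polytopes [8].

- **(A)** A valid inequality that has a root and a non-zero left-hand side defines a facet if and only if every linear function constant on its roots is a multiple of its left-hand side.
- **(B)** The valid inequalities form a cone. The facet-defining inequalities generate this cone and span its extreme rays.

A facet is *trivial* if it is defined by one of (2.1)–(2.3). A facet lies in no other proper face, and hence:

- **(C)** For a non-trivial facet, each constraint in (2.1)–(2.3) is slack at some root.

**Lemma 2.1.** *Let $\pi x+\mu y\le\pi_0$ define a non-trivial facet. Then $0\le\pi_{ij}\le\mu_i$ for all $i,j$. If $\mu_i>0$, then $\pi_{ij}>0$ for at least two destinations $j$.*

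*Proof:* We apply (C) three times. Each variable equals 1 at some root and can be lowered to 0, so $\pi,\mu\ge0$.

At some root $j$ is unassigned. Opening $i$, if necessary, and assigning $j$ to it changes the left-hand side by at least $\pi_{ij}-\mu_i$. So $\pi_{ij}\le\mu_i$.

Finally, suppose that $\pi_{ij}=0$ for all $j$ other than $l$, and take a root with $x_{il}=y_i=0$. Closing $i$ and unassigning its destinations changes the left-hand side by $\mu_i$. So $\mu_i=0$. Δ

## 3. Facets of (PLP) with 0-1 coefficients

An *adjacency matrix* is a 0-1 matrix $S=(s_{ij})$ with non-empty row set $I\subseteq P$ and column set $J\subseteq D$, having no zero row and no zero column. For $i\in I$ and $C\subseteq I$, let

$$J_i=\{j\in J\mid s_{ij}=1\},\qquad J(C)=\bigcup_{i\in C}J_i .$$

We call $C$ a *cover* if $J(C)=J$. The *covering number* $\beta$ is the least size of a cover. With $S$ we associate the inequality

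$$\sum_{i\in I}\sum_{j\in J}s_{ij}x_{ij}+\sum_{i\in I}y_i\le\alpha,\tag{3.1}$$

where $\alpha$ is the maximum of the left-hand side over all solutions. In the notation of [3], $\alpha=\alpha(G^S)$, where $G^S$ is the intersection graph of the variables appearing in (3.1).

**Definition.** [2], [3] The matrix $S$ is *connected* if $I$ has no partition into non-empty sets $I',I''$ with $J(I')\cap J(I'')=\emptyset$; equivalently, if $G^S$ is connected. It is a *pd-adjacency matrix* if it is connected, every column contains a zero, and $|I|,|J|\ge3$. It is *maximal* if changing any one zero to a one lowers $\beta$.

**Remark 3.1.** If a maximal matrix contains a zero, then $\beta\ge2$, so every row contains a zero.

For $C\subseteq I$, a *$C$-solution* opens exactly the plants of $C$, assigns each $j\in J(C)$ to some $i\in C$ with $s_{ij}=1$, and makes no other assignment.

**Lemma 3.1.** *For every adjacency matrix, $\alpha=|I|+|J|-\beta$. A $C$-solution is a root of (3.1) if and only if $|C|+|J\setminus J(C)|=\beta$.*

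*Proof:* If $C$ is the set of open plants in $I$, the left-hand side of (3.1) is at most $|I|-|C|+|J(C)|$, and $C$-solutions attain this value. Adding one row for each uncovered column extends $C$ to a cover. Hence $|C|+|J\setminus J(C)|\ge\beta$, with equality when $C$ is a minimum cover. Δ

**Theorem 3.1.** (Cho, Padberg and Rao [3, theorem 3.4]) *An inequality $\pi x+\mu y\le\pi_0$ with all $\pi_{ij},\mu_i\in\{0,1\}$ defines a non-trivial facet of $L_I^{pd}$ if and only if it is the inequality (3.1) of a maximal pd-adjacency matrix.*

*Proof:*

(⇐) Let $s_{kl}=0$. By maximality, some $\beta-1$ rows form a cover after this entry is changed to one, but not before. Call this set $C_{kl}$. Then

$$k\in C_{kl},\qquad |C_{kl}|=\beta-1,\qquad J(C_{kl})=J\setminus\{l\}.$$

By lemma 3.1, every $C_{kl}$-solution is a root. So is every $(C_{kl}\cup\{i\})$-solution with $s_{il}=1$, because $C_{kl}\cup\{i\}$ is a minimum cover.

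Let $ax+by$ be constant on the roots. By (A), we must show that it is a multiple of the left-hand side of (3.1).

*Step 1. If $s_{ij}=1$, then $a_{ij}=b_i$.* Column $j$ contains a zero $s_{kj}$. In a $C_{kj}$-solution, $i$ is closed and $j$ is unassigned. Opening $i$ and assigning $j$ to it gives another root, so $a_{ij}=b_i$.

*Step 2. All $b_i$ with $i\in I$ are equal.* By connectedness, it suffices to prove $b_i=b_k$ when $J_i$ and $J_k$ have a common element $j$.

Suppose first that $J_i\ne J_k$, say $l\in J_i\setminus J_k$. The set $C_{kl}\cup\{i\}$ contains both $i$ and $k$. It therefore gives two roots that differ only in whether $j$ is assigned to $i$ or to $k$. Hence $b_i=a_{ij}=a_{kj}=b_k$.

Suppose now that $J_i=J_k$. Not all rows are equal, since each column contains a zero and a one. By connectedness, some $J_h\ne J_i$ meets $J_i$. The first case gives $b_i=b_h=b_k$.

*Step 3. The variables absent from (3.1) have coefficient zero.* A plant $i\notin I$ can be opened in any $C_{kl}$-solution to give another root, so $b_i=0$. If $x_{ij}$ is absent, it suffices to find a root with $i$ open and $j$ unassigned, since assigning $j$ to $i$ then gives another root.

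- If $i\in I$, take a $C_{il}$-solution. Here $l=j$ if $j\in J$, and otherwise $l$ is any zero position of row $i$ (remark 3.1).
- If $i\notin I$, take a $C_{kl}$-solution, with $l=j$ if $j\in J$, and open $i$.

Thus (3.1) defines a facet. It is non-trivial because it involves at least three of the variables $y_i$.

(⇒) Let $I=\{i\mid\mu_i=1\}$, and let $J$ be the set of destinations $j$ with $\pi_{ij}=1$ for some $i$. By lemma 2.1, $I\ne\emptyset$ and $\pi$ vanishes outside $I\times J$. Its restriction $S$ to $I\times J$ is an adjacency matrix with at least two ones in each row. Since a facet has a root, the inequality is (3.1). We check the four required properties.

1) *$S$ is connected.* Otherwise $S$ splits into two diagonal blocks, whose covering numbers add up to $\beta$. By lemma 3.1, (3.1) is the sum of the inequalities of the two blocks, contrary to (B).

2) *Every column $j$ contains a zero.* By (C), some root leaves $j$ unassigned. If column $j$ consisted of ones, no plant of $I$ could be open in this root, for assigning $j$ to it would violate (3.1). Then $\alpha=|I|$. But an $\{i\}$-solution has value $|I|-1+|J_i|>|I|$.

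3) *$S$ is maximal.* Let $s_{kl}=0$. By (C), some root has $x_{kl}=1$. Changing $s_{kl}$ to one raises the value of this solution to $\alpha+1$, and so lowers $\beta$ by lemma 3.1.

4) *$|I|,|J|\ge3$.* Each row has two ones and, by remark 3.1, a zero. So $|J|\ge3$. Each column has a one and a zero, so $|I|\ge2$. If $|I|=2$, the two rows have disjoint supports, contrary to 1). Δ

**Remark 3.2.** A maximal pd-adjacency matrix remains one when a row is repeated, or when $P$ and $D$ are enlarged. For non-trivial facets, the replicating theorem [3, theorem 3.3] and [3, corollary 3.1] are therefore consequences of theorem 3.1.

## 4. Non-trivial facets for the case of 3 destinations

In this section $D=\{1,2,3\}$ and the coefficients are arbitrary real numbers. The section is independent of section 3. We write $\pi x+\mu y\le\pi_0$ as

$$\sum_{i\in P}g_i\le\gamma,\qquad\text{where}\quad g_i=\sum_{j\in D}\pi_{ij}x_{ij}-\mu_i(1-y_i),\quad \gamma=\pi_0-\sum_{i\in P}\mu_i .$$

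We call $g_i$ the *profit* of plant $i$. Let $K$ be the cone of valid inequalities with $0\le\pi_{ij}\le\mu_i$ for all $i,j$. It contains the constraints (2.2) and, by lemma 2.1, all inequalities defining non-trivial facets.

**Lemma 4.1.** *For $d=3$, the extreme rays of $K$ with $\gamma>0$ are spanned by the inequalities*

$$\sum_{i\in I}\frac{1}{|J_i|-1}\Big(\sum_{j\in J_i}x_{ij}+y_i-1\Big)\le1,\tag{4.1}$$

*and each of these spans such a ray. Here $I\subseteq P$ and the sets $J_i\subseteq D$ with $|J_i|\ge2$ are arbitrary.*

*Proof:* Suppose that $0\le\pi_{ij}\le\mu_i$ for all $i,j$. A plant serving at most one destination has profit at most zero, and at most one plant serves two or more. So the inequality is valid if and only if

$$\gamma\ge0\quad\text{and}\quad\pi_{i1}+\pi_{i2}+\pi_{i3}-\mu_i\le\gamma\quad\text{for all }i.\tag{4.2}$$

(For necessity, close all plants, or all but one that serves $D$.) The section $\gamma=1$ of $K$ is thus the product of $p$ copies of

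$$Q=\{(u,m)\in\mathbb R^3\times\mathbb R\mid 0\le u_j\le m\ \ (j\in D),\ \ u_1+u_2+u_3-m\le1\}.$$

The rays in question correspond to the vertices of this product.

Now $Q$ is the cone over the unit cube, cut by one half-space. The edges of that cone are spanned by the vectors $(\chi_A,1)$, where $\chi_A$ is the incidence vector of $A\subseteq D$. The vertices of $Q$ are the origin and the points where an edge meets the cutting hyperplane, namely $(\chi_A,1)/(|A|-1)$ for $|A|\ge2$. Choosing one vertex for each plant gives (4.1). Δ

**Theorem 4.1.** (Cho, Padberg and Rao [3, theorem 5.1]) *For $d=3$, the non-trivial facets of $L_I^{pd}$ are exactly those defined by the inequalities (4.1) in which each of $\{1,2\}$, $\{1,3\}$, $\{2,3\}$ occurs among the sets $J_i$.*

*Proof:*

(⇒) By (B), a non-trivial facet spans an extreme ray of $K$. If $\gamma=0$, then (4.2) gives $g_i\le\sum_j\pi_{ij}(x_{ij}+y_i-1)\le0$ for every $i$. Some $\pi_{ij}$ is positive by lemma 2.1, and all roots then satisfy $x_{ij}+y_i=1$, contrary to (C). So $\gamma>0$, and the facet is defined by an inequality (4.1).

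By (C), each $j$ is unassigned at some root. At this root, one plant $i$ must serve both other destinations with profit at least 1. That profit is $1$ if $J_i=D\setminus\{j\}$, it is $1/2$ if $J_i=D$, and it is $0$ otherwise. Hence $J_i=D\setminus\{j\}$.

(⇐) For each $j$, let a plant with $J_i=D\setminus\{j\}$ serve $J_i$, and close all other plants. This gives three roots. Every destination is unassigned in one of them, and every plant is closed in one of them.

Each $x_{ij}$ also equals 1 at some root. If $i\in I$, open only $i$ and let it serve $D$. If $i\notin I$, take the root leaving $j$ unassigned, open $i$ and assign $j$ to it.

By (B), (4.1) is a positive combination of facet-defining inequalities. Each of them is tight at all the roots just found, so none is of type (2.1) or (2.3). All of them therefore belong to $K$. Since (4.1) spans an extreme ray of $K$, it is a multiple of each of them, and so defines a facet. This facet is non-trivial because it involves at least three of the variables $y_i$. Δ

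**Remark 4.1.** Let $K_t=\{i\in I\mid |J_i|=t\}$. Multiplying (4.1) by 2 and collecting constants gives coefficients 2 on $K_2$, coefficients 1 on $K_3$, and right-hand side $2|K_2|+|K_3|+2$. After scaling, these are the coefficients (5.1) of [3]. Three plants with the three different pairs form the odd cycle of length 9 of [3, lemma 5.1].
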